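\documentclass[journal]{IEEEtran}

\usepackage{amsmath,amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newenvironment{proof}[1][Proof]{\par\noindent\textit{#1.}\ }{\hfill$\square$\par}

\newcommand{\ml}{\widehat{\theta}_{\mathrm{ML}}}
\newcommand{\eb}{\widehat{\theta}_{\mathrm{EB}}}
\newcommand{\mix}{\widehat{\theta}_{\mathrm{mix}}}
\newcommand{\xmse}{\mathrm{XMSE}}
\newcommand{\mse}{\mathrm{MSE}}
\newcommand{\qeb}{q_{\mathrm{EB}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\Sph}{\mathbb{S}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\diag}{diag}

\title{Sharp XMSE Oracle Inequalities for Empirical Bayes Estimation with Data-Dependent Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

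\begin{document}
\maketitle

\begin{abstract}
The best fixed mixture of maximum likelihood (ML) and empirical Bayes (EB) is at least as good as both in excess mean squared error (XMSE), as Chen and Zheng have shown. Its weight depends on the unknown parameter, and they left open the risk incurred when the weight is learned from the same data. We determine this risk for their plug-in rule. It contains a term that does not vanish, and it can exceed the risks of both ML and EB. Another data-dependent weight meets the oracle bound at every nonzero parameter. For scaled EB in dimension at least three, however, no estimator does so locally uniformly unless the kernel is isotropic relative to the design. We then find what is possible locally uniformly, in terms of the order $n$, an effective rank $r>2$, and a condition number $\chi$. A closed-form weight secures the fraction $(1-2/r)^2$ of the oracle gain. A second explicit estimator improves on EB everywhere and secures the fraction $1-s^2$, where $s-\log(1+s)=2\log(9nr\chi)/(r-2)$. It therefore beats both ML and EB when $9nr\chi<(e/2)^{(r-2)/2}$. Lower bounds over all estimators show that, in the worst case over kernels, the first fraction is sharp at integer rank thresholds, the second is asymptotically sharp, and the base $e/2$ cannot be increased.
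\end{abstract}

\begin{IEEEkeywords}
Empirical Bayes, excess mean squared error, oracle inequality, second-order risk, regularized system identification.
\end{IEEEkeywords}

\section{Introduction}

Kernel-based empirical Bayes (EB) estimation is a standard tool for impulse response identification \cite{pillonetto2022}. At fixed model order it differs from maximum likelihood (ML) only in the second-order term of the risk. That term is the excess mean squared error \cite{ju2026xmse},
\[
  \xmse(\widehat\theta)=\lim_{N\to\infty}N^2
  \bigl[\mse(\widehat\theta)-\mse(\ml)\bigr],
\]
and for EB it can have either sign. Chen and Zheng \cite{chen2026} proposed the mixture $\mix(\omega)=\ml+\omega(\eb-\ml)$. Their main result \cite[Thm.~2]{chen2026} identifies the best fixed weight $\omega^\star\in[0,1]$ and gives
\begin{equation}\label{eq:oracle}
  q^\star:=\xmse(\mix(\omega^\star))\le\min\{0,\xmse(\eb)\}.
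\end{equation}
Since $\omega^\star$ depends on the true parameter, this is not yet a guarantee for an estimator. Their results for a plug-in weight describe what happens when that weight is frozen and applied to independent data. The risk of the estimator that is actually computed is posed as an open problem \cite[Rem.~6]{chen2026}.

We solve that problem and establish versions of \eqref{eq:oracle} in which the weight stays inside the expectation. Our contributions are the following.
\begin{enumerate}
\item We derive the XMSE of the plug-in mixture, including at the projection boundary (Theorem~\ref{thm:plugin}). In one example it is $5/3$, against $2/5$ for EB, $0$ for ML, and $-2/15$ for the oracle.
\item For any smooth base estimator, we construct a data-dependent weight in $[0,1]$ whose XMSE is at most $q^\star$ at every nonzero parameter (Theorem~\ref{thm:pointwise}). For scaled EB, we characterize the kernels for which this can hold locally uniformly (Theorem~\ref{thm:isotropy}).
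\item For scaled EB with effective rank $r>2$, we give a closed-form weight with the locally uniform bound $(1-2/r)^2q^\star$, and a matching lower bound (Theorem~\ref{thm:fraction}).
\item Our main result, Theorem~\ref{thm:main}, gives an explicit estimator with the locally uniform bound
\[
  \min\{(1-s^2)q^\star,\ \xmse(\eb)\}.
\]
Here $s-\log(1+s)=2\log(9nr\chi)/(r-2)$, where $n$ is the order and $\chi$ is a condition number. For $s<1$ the dominance in \eqref{eq:oracle} thus holds strictly and without an oracle. Theorem~\ref{thm:sharp} shows that this value of $s$ is asymptotically optimal.
\end{enumerate}

\section{Related Work}

Our risk calculations rest on Stein's identity \cite{stein1981}. Shrinkage rules that dominate ML begin with James and Stein \cite{james1961}. The requirement that a trace exceed twice a largest eigenvalue is familiar from Bock \cite{bock1975} and Berger \cite{berger1976}; see \cite{casella1980} for ridge estimators. The limiting correction in Theorem~\ref{thm:fraction} is of their type. What we add there is the comparison with the oracle and its optimality. The extra term in Theorem~\ref{thm:plugin} is a second-order counterpart of the excess optimism studied by Tibshirani and Rosset \cite{tibshirani2019}.

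The link between risk improvement, differential inequalities, and positive solutions of Schr\"odinger equations is classical \cite{brown1971,ghosh1981,levit1986}. Lemma~\ref{lem:info} is a van Trees argument \cite{gill1995}, and Corollary~\ref{cor:criterion} adapts Levit's approach to our setting. We claim no novelty for these methods. Theorem~\ref{thm:pointwise} combines Hodges-type superefficiency \cite{lecam1953} with the idea of consistently separating countable unions of closed sets \cite{dembo1994}.

The closest work is \cite{chen2026}, which builds on the XMSE decomposition of \cite{ju2026xmse}. The pointwise XMSE of a smooth correction to ML appears in \cite{ju2025biased} for an identity Gram limit. That paper and the later one \cite{ju2026bayes} construct estimators whose XMSE equals that of EB. The latter also identifies the EB correction with the gradient of a profiled log prior, a structure that we use below. These estimators are worse than ML wherever EB is. Our aim is to control the risk relative to ML, EB, and the oracle mixture together.

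\section{Problem Setup}

We observe
\[
  Y=\Phi\theta+E,\qquad E\sim\mathcal N(0,\sigma^2I_N).
\]
The order $n$ is fixed, $\Phi\in\mathbb R^{N\times n}$ is nonrandom of rank $n$, and $\widehat\Sigma=\Phi^\top\Phi/N\to\Sigma\succ0$. The variance is known. Dividing $Y$ and $\Phi$ by $\sigma$, we take $\sigma=1$, so that $\ml\sim\mathcal N(\theta,\widehat\Sigma^{-1}/N)$. The true parameter ranges over $\Theta=\mathbb R^n\setminus\{0\}$, since the limiting EB scale vanishes at the origin.

For a sequence of estimators $\widehat\theta$, put
\[
  \Delta_N(\theta)=N^2\,\E_\theta\bigl[\|\widehat\theta-\theta\|^2-\|\ml-\theta\|^2\bigr].
\]
The XMSE is the pointwise limit of $\Delta_N$. We say that $\widehat\theta$ \emph{guarantees} a continuous function $U$ on $\Theta$ if
\begin{equation}\label{eq:guarantee}
  \limsup_{N\to\infty}\ \sup_{\theta\in F}\{\Delta_N(\theta)-U(\theta)\}\le0
\end{equation}
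for every compact $F\subset\Theta$.

We use the coordinate $y=\Sigma\theta$. Unless marked otherwise, the gradient $\nabla$, the divergence, the Laplacian $\nabla^2$, and integrals over $\Theta$ are taken in $y$. The unit sphere in this coordinate is $\Sph$, and $\Pi$ is the projection onto $[0,1]$.

\section{Mixed Estimators with Random Weights}

The estimators that we construct have the form
\begin{equation}\label{eq:form}
  \widehat\theta=\ml+N^{-1}g_N(\ml).
\end{equation}
We call $(g_N)$ \emph{tempered} if $\|g_N(z)\|\le aN^a(1+\|z\|)^a$ for some $a>0$ and all $N$ and $z$. For a locally Lipschitz field $g$, define almost everywhere
\[
  \cR g=\|g\|^2+2\dv g .
\]
If $\eb$ has correction $b_N$, then the mixture with weight $w(\ml)$ has correction $wb_N$. For any locally Lipschitz $w$ and $b$,
\begin{equation}\label{eq:product}
  \cR(wb)=w^2\|b\|^2+2w\dv b+2b^\top\nabla w .
\end{equation}
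The last term is absent for a fixed weight.

\section{Main Results}

This section treats a general smooth base estimator. We first expand the risk with a random weight, then attain the oracle bound pointwise, and finally give the tool for all lower bounds. The sharp constants for scaled kernels follow in Sections~\ref{sec:scaled} and~\ref{sec:algorithm}.

\begin{assumption}[Smooth base estimator]\label{ass:base}
The estimator $\eb$ has the form \eqref{eq:form} with a tempered correction $b_N\in C^1(\Theta)$, and $b_N\to b$ in $C^1$ on compact subsets of $\Theta$.
\end{assumption}

Section~\ref{sec:scaled} verifies this for both one-step scale rules of \cite{chen2026}. Let $\cB_N$ be the event $\|\ml-\theta\|\le N^{-1/4}$.

\begin{lemma}[Risk of a Lipschitz correction]\label{lem:risk}
Let $(g_N)$ be tempered. Suppose that on each compact subset of $\Theta$ it is bounded and Lipschitz, uniformly in large $N$. Then, uniformly on compact sets,
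\begin{equation}\label{eq:risk}
  \Delta_N(\theta)=\E_\theta\bigl[(\cR g_N)(\ml)\,1_{\cB_N}\bigr]+o(1).
\end{equation}
In particular, if $g_N\to g$ in Lipschitz norm on compact sets, and $\cR g\le U$ almost everywhere with $U$ continuous, then \eqref{eq:form} guarantees $U$. Moreover, any two tempered corrections that agree on $\cB_N$ give values of $\Delta_N(\theta)$ that differ by $o(1)$.
\end{lemma}

\begin{proof}
We have the exact identity
\begin{equation}\label{eq:exact}
  \Delta_N(\theta)=\E_\theta\bigl[\|g_N\|^2+2N(\ml-\theta)^\top g_N\bigr].
\end{equation}
The complement of $\cB_N$ has probability $O(e^{-c\sqrt N})$ for some $c>0$. For tempered $g_N$, the second moment of the integrand grows at most polynomially in $N$. By Cauchy--Schwarz, this complement contributes $o(1)$, uniformly on compact sets. This proves the last assertion.

Given a compact $F$, choose $\zeta\in C_c^\infty(\Theta)$ equal to one near $F$. By the preceding step we may replace $g_N$ by $\zeta g_N$, which is globally Lipschitz. Stein's identity gives
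\[
  N\,\E_\theta\bigl[(\ml-\theta)^\top\zeta g_N\bigr]
  =\E_\theta\Tr\{\widehat\Sigma^{-1}D_\theta(\zeta g_N)\},
\]
where $D_\theta$ is the Jacobian in $\theta$. These Jacobians are uniformly bounded. Replacing $\widehat\Sigma$ by $\Sigma$ and restricting to $\cB_N$ therefore costs $o(1)$. Since $\Tr(\Sigma^{-1}D_\theta g)=\dv g$, we obtain \eqref{eq:risk}. The guarantee follows because $\ml$ has a density and $U$ is uniformly continuous on compact sets.
\end{proof}

Put $B=\|b\|^2$ and $C=2\dv b$. For a constant weight, Lemma~\ref{lem:risk} recovers the quadratic XMSE of \cite[Thm.~1]{chen2026},
\[
  q(\omega)=B\omega^2+C\omega .
\]
Thus $C$ is the sum of the variance and hyperparameter components of that paper. We regard
\[
  \qeb=q(1),\qquad q^\star=\min_{0\le\omega\le1}q(\omega)\le0
\]
as continuous functions of $\theta$. Where $B>0$, set $v=-C/(2B)$, so that $\omega^\star=\Pi(v)$.

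\begin{theorem}[XMSE of the plug-in mixture]\label{thm:plugin}
Let Assumption~\ref{ass:base} hold with $B>0$. Let $\widehat\omega=\Pi(v_N(\ml))$, where $v_N\to v$ in $C^1$ on compact sets, and put $J=2b^\top\nabla v$. Then $\mix(\widehat\omega)$ satisfies, uniformly on compact sets,
\begin{equation}\label{eq:plugin}
  \Delta_N(\theta)=q^\star(\theta)+J(\theta)\Pr\nolimits_\theta\{0<\widehat\omega<1\}+o(1).
\end{equation}
Consequently,
\[
  \xmse(\mix(\widehat\omega))=
  \begin{cases}
  q^\star+J, & 0<v<1,\\
  q^\star, & v\notin[0,1],\\
  q^\star+J/2, & v\in\{0,1\},
  \end{cases}
\]
where the last line assumes $v_N(\theta)-v(\theta)=o(N^{-1/2})$.
\end{theorem}

\begin{proof}
Lemma~\ref{lem:risk} applies to $g_N=\Pi(v_N)b_N$. Almost everywhere, $\nabla\Pi(v_N)=1\{0<v_N<1\}\nabla v_N$. By \eqref{eq:product} and the $C^1$ convergence,
\[
  (\cR g_N)(\ml)=q^\star(\theta)+J(\theta)1\{0<\widehat\omega<1\}+o(1)
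\]
almost surely on $\cB_N$. The error is bounded deterministically and uniformly on compact sets. This proves \eqref{eq:plugin}.

The first two cases follow from $v_N(\ml)\to v(\theta)$ in probability. In the third case, if $\nabla v(\theta)=0$, then $J=0$. Otherwise $\sqrt N\{v_N(\ml)-v(\theta)\}$ has a centered, nondegenerate normal limit, and the probability in \eqref{eq:plugin} tends to $1/2$.
\end{proof}

The transfer theorem \cite[Thm.~9]{chen2026} therefore does not extend to the actual risk. At an interior optimum the two quantities differ asymptotically by $J$. A different weight does attain the oracle bound.

\begin{theorem}[Pointwise oracle bound without an oracle]\label{thm:pointwise}
Under Assumption~\ref{ass:base}, there is a weight $\check\omega\in[0,1]$, computed from $N$ and $\ml$, such that at every $\theta\in\Theta$
\[
  \xmse(\mix(\check\omega))\le q^\star\le\min\{0,\xmse(\eb)\}.
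\]
The first inequality is strict wherever $C<0<2B+C$.
\end{theorem}

\begin{proof}
We first cover $\Theta$ by compact sets $F_1,F_2,\ldots$, each carrying a Lipschitz weight $w_j$ with values in $[0,1]$. The weight $w_j$ will be smooth near $F_j$ and satisfy $\cR(w_jb)\le q^\star$ on $F_j$.

The sets $\{C\ge0\}$ and $\{2B+C\le0\}$ are closed in $\Theta$, so they are countable unions of compact sets. On them the constant weights $0$ and $1$, respectively, give $q^\star$. The remaining set $O=\{C<0<2B+C\}$ is open, and $B>0$ there. For $\theta'\in O$, let
\[
  w(\theta)=\Pi\bigl(\tfrac12-L\,b(\theta')^\top\Sigma(\theta-\theta')\bigr).
\]
At $\theta'$, \eqref{eq:product} gives $\cR(wb)=q(1/2)-2LB$, which is below $q^\star$ for large $L$. By continuity, this strict inequality and $0<w<1$ both hold on a closed ball in $O$ centered at $\theta'$. Countably many such balls cover $O$. Enumerate all the sets and weights so obtained.

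Let $\widehat\jmath$ be the least $j$ with $\mathrm{dist}(\ml,F_j)\le N^{-1/4}$, and set $\check\omega=w_{\widehat\jmath}(\ml)$. Fix $\theta$, and let $j_0$ be the least index with $\theta\in F_{j_0}$. The finitely many earlier sets are at positive distance from $\theta$. Hence $\widehat\jmath=j_0$ on $\cB_N$ for all large $N$. By Lemma~\ref{lem:risk}, the XMSE exists and equals $\cR(w_{j_0}b)(\theta)$.
\end{proof}

This weight is superefficient in the sense of Hodges. Its risk can have spikes near switching surfaces that move with $N$, and we do not recommend it for practice. Requirement \eqref{eq:guarantee} excludes such behavior, and we impose it from now on.

\begin{lemma}[Information inequality]\label{lem:info}
Suppose that some estimator, of any form, guarantees $U$.
\begin{enumerate}
\item[(a)] For every $\phi\in C_c^1(\Theta)$,
\begin{equation}\label{eq:info}
  \int\bigl(4\|\nabla\phi\|^2+U\phi^2\bigr)\ge0 .
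\end{equation}
\item[(b)] Let $U$ be homogeneous of degree $-2$. Let $\psi\in C^2(\Theta)$ be positive and homogeneous of degree $1-n/2$. Then
\begin{equation}\label{eq:sphere}
  \int_{\Sph}\{U-\cR(2\nabla\log\psi)\}\,\psi^2\ge0 .
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $g=N(\widehat\theta-\ml)$, an arbitrary function of $Y$; identity \eqref{eq:exact} still holds. For large $N$, $\E_\theta\|g\|^2$ is bounded on the support of $\phi$, which justifies Fubini's theorem below. The density $p_\theta$ of $Y$ satisfies $N(\ml-\theta)p_\theta=\widehat\Sigma^{-1}\nabla_\theta p_\theta$. Integration by parts in $\theta$ gives
\begin{align*}
  \int\Delta_N\phi^2
  &=\int\E_\theta\bigl[\|g\|^2\phi^2-4\phi\,g^\top\widehat\Sigma^{-1}\nabla_\theta\phi\bigr]\\
  &\ge-4\int\|\widehat\Sigma^{-1}\nabla_\theta\phi\|^2 .
\end{align*}
Let $N\to\infty$ and use $\Sigma^{-1}\nabla_\theta\phi=\nabla\phi$.

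(b) Direct differentiation gives $\cR(2\nabla\log\psi)=4\nabla^2\psi/\psi$. Take a nonzero $\zeta\in C_c^\infty(\mathbb R)$ and put $\phi=\psi\zeta_L$, with $\zeta_L(y)=\zeta(L^{-1}\log\|y\|)$. Integration by parts yields
\[
  \int\|\nabla\phi\|^2=\int\bigl(\psi^2\|\nabla\zeta_L\|^2-\zeta_L^2\psi\nabla^2\psi\bigr).
\]
In polar coordinates, the integral in \eqref{eq:info} is therefore
\begin{equation}\label{eq:cutoff}
  \frac4L\int_{\mathbb R}\zeta'^2\int_{\Sph}\psi^2
  +L\int_{\mathbb R}\zeta^2\int_{\Sph}\Bigl(U-\frac{4\nabla^2\psi}{\psi}\Bigr)\psi^2 .
\end{equation}
Divide by $L$ and let $L\to\infty$.
\end{proof}

\begin{remark}[Scope of the lower bounds]
By Fatou's lemma, the proof needs only that $\limsup_N\Delta_N\le U$ pointwise and that $\Delta_N$ is eventually bounded above on each compact set. Every impossibility result below holds under this weaker requirement.
\end{remark}

\begin{corollary}[Exact criterion for a given target]\label{cor:criterion}
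Let $n\ge2$, and let $U$ be locally Lipschitz and homogeneous of degree $-2$. Let $\Lambda$ be the least eigenvalue of $-4\nabla^2_{\Sph}+U$ on $\Sph$. Some estimator guarantees $U$ if and only if $\Lambda\ge-(n-2)^2$.
\end{corollary}

\begin{proof}
By standard elliptic theory, the principal eigenfunction $\psi$ is positive and $C^2$. Extend it homogeneously with degree $1-n/2$, and let $g=2\nabla\log\psi$. The polar form of the Laplacian gives
\[
  \cR g=U-\{\Lambda+(n-2)^2\}\|y\|^{-2}.
\]
Necessity follows from \eqref{eq:sphere}. For sufficiency, apply Lemma~\ref{lem:risk} to $g_N=g\,1\{N\|y\|^2\ge1\}$.
\end{proof}

\section{Scaled Kernel Special Case}\label{sec:scaled}

Let the prior covariance be $\eta K$, with $K\succ0$ and $Q=K^{-1}$. The one-step EB and SURE-type scales of \cite{chen2026}, with their normalization $\alpha=1$, are
\[
  \widehat\eta_b(z)=\frac{z^\top Qz}{n},\qquad
  \widehat\eta_y(z)=\frac{z^\top Q\widehat\Sigma^{-1}Qz}{\Tr(\widehat\Sigma^{-1}Q)},
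\]
evaluated at $z=\ml$. The estimator $\eb=(\Phi^\top\Phi+Q/\widehat\eta)^{-1}\Phi^\top Y$ has correction
\[
  b_N(z)=-\{\widehat\eta(z)\widehat\Sigma+Q/N\}^{-1}Qz .
\]
This satisfies $\|b_N(z)\|\le N\|K\|\|Q\|\|z\|$. For $z\ne0$ it is jointly smooth in $(z,\widehat\Sigma,1/N)$, including at $1/N=0$. Hence Assumption~\ref{ass:base} holds, with $B>0$.

The plug-in rule of \cite{chen2026} uses $v_N=-\widehat C/(2\widehat B+\rho_N)$, where $\rho_N\downarrow0$ and $\widehat B,\widehat C$ are $B,C$ computed with $\widehat\Sigma$. The same smoothness gives $v_N\to v$ in $C^1$ on compact sets. Theorems~\ref{thm:plugin} and~\ref{thm:pointwise} thus apply to both scales. Corollary~\ref{cor:criterion} applies to targets such as $\min\{0,\qeb\}$ and multiples of $q^\star$.

For the rest of the paper we use the EB scale $\widehat\eta_b$. Let
\[
  A=\Sigma^{-1}Q\Sigma^{-1}.
\]
Rescaling $K$ does not change $\eb$, so we normalize the largest eigenvalue of $A$ to one. The \emph{effective rank} and the \emph{condition number} are then
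\[
  r=\Tr A,\qquad \chi=1/\lambda_{\min}(A).
\]
Write $\mu_k=y^\top A^ky$ and
\[
  u=\mu_2/\mu_1,\qquad \nu=\mu_3/\mu_2,\qquad t=r-2u .
\]
We have $0<u\le\nu\le1$. The middle inequality is Cauchy--Schwarz, with equality exactly when $y$ is an eigenvector of $A$.

Let $\partial f=(Ay)^\top\nabla f$. Then $\partial\mu_k=2\mu_{k+1}$, and so
\begin{equation}\label{eq:du}
  \partial u=2u(\nu-u).
\end{equation}
The limiting correction is $b=-nAy/\mu_1$. Hence $B=n^2u/\mu_1$, $C=-2nt/\mu_1$, and $v=t/(nu)$. Identity \eqref{eq:product} becomes
\begin{equation}\label{eq:key}
  \cR(wb)=\frac n{\mu_1}\bigl(nu\,w^2-2tw-2\,\partial w\bigr).
\end{equation}
Finally, $q^\star\ge-C^2/(4B)=-t^2/\mu_2$, with equality when $0\le v\le1$.

Our weights are defined piecewise. Two locally Lipschitz functions have the same gradient almost everywhere on the set where they agree, so \eqref{eq:key} can be evaluated one branch at a time.

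\begin{corollary}[Cost of the plug-in weight]\label{cor:plugin}
For scaled EB,
\[
  J=4r(\nu-u)/\mu_2 .
\]
This is positive unless $y$ is an eigenvector of $A$. If $r\ge4$, the plug-in mixture guarantees $(1-4/r)q^\star$.
\end{corollary}

\begin{proof}
Since $v=r/(nu)-2/n$, \eqref{eq:du} gives $\partial v=-2r(\nu-u)/(nu)$. The formula follows from $J=-2n\,\partial v/\mu_1$. For $r\ge4$,
\[
  t^2\ge r^2-4ru\ge r^2(1-u)\ge r^2(\nu-u).
\]
Hence $J\le(4/r)|q^\star|$ wherever $0\le v\le1$. Near any other point, the probability in \eqref{eq:plugin} tends to zero uniformly. Applying \eqref{eq:plugin} along convergent sequences of parameters now gives \eqref{eq:guarantee}.
\end{proof}

Some loss relative to the oracle is unavoidable, whatever the estimator.

\begin{theorem}[Uniform attainability of the oracle]\label{thm:isotropy}
Let $n\ge3$. Some estimator guarantees $q^\star$ if and only if $A=I_n$, that is, $K$ is proportional to $\Sigma^{-2}$.
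\end{theorem}

\begin{proof}
Let $\omega_0=1-2/n\in(0,1)$. If $A=I_n$, then $v\equiv\omega_0$, and this fixed weight guarantees $q^\star$.

Conversely, take $\psi=\mu_1^{-(n-2)/4}$, for which $2\nabla\log\psi=\omega_0b$. If $q^\star$ is guaranteed, \eqref{eq:sphere} gives
\[
  \int_{\Sph}\{q^\star-q(\omega_0)\}\psi^2\ge0 .
\]
The integrand is continuous and nonpositive, so it vanishes. As $q$ is strictly convex, $v\equiv\omega_0$, and therefore $u\equiv r/n$. At an eigenvector of $A$, $u$ equals the eigenvalue. All eigenvalues are thus equal.
\end{proof}

\begin{theorem}[Sharp fraction of the oracle gain]\label{thm:fraction}
\mbox{}
\begin{enumerate}
\item[(a)] Let $r>2$ and
\[
  w=\min\Bigl\{1,\frac{r-2}{nu}\Bigr\}.
\]
Then $\mix(w(\ml))$ guarantees $(1-2/r)^2q^\star$.
\item[(b)] Let $k\ge2$ be an integer and $\kappa>(1-2/k)^2$. There are problems with $r>k$, and $r$ arbitrarily close to $k$, in which no estimator guarantees $\kappa q^\star$.
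\end{enumerate}
\end{theorem}

\begin{proof}
(a) Where $w=1$, we have $nu\le r-2\le t$. Thus $v\ge1$ and $\cR(wb)=q^\star$ almost everywhere on this set. Elsewhere $\partial w=-2(\nu-u)w$, and \eqref{eq:key} gives
\[
  \cR(wb)=\frac{(r-2)(4\nu-r-2)}{\mu_2}\le-\frac{(r-2)^2}{\mu_2}.
\]
Since $0<t<r$, we have $q^\star\ge-r^2/\mu_2$. In both cases $\cR(wb)\le(1-2/r)^2q^\star$, and Lemma~\ref{lem:risk} applies.

(b) There is $\phi_1\in C_c^\infty(\mathbb R^k\setminus\{0\})$ with
\begin{equation}\label{eq:hardy}
  \int_{\mathbb R^k}\Bigl(4\|\nabla\phi_1\|^2-\frac{\kappa k^2}{\|z\|^2}\phi_1^2\Bigr)dz<0 .
\end{equation}
Indeed, $\psi=\|z\|^{1-k/2}$ satisfies $4\nabla^2\psi/\psi=-(k-2)^2/\|z\|^2$, and $\kappa k^2>(k-2)^2$. So \eqref{eq:cutoff}, in dimension $k$, is negative for large $L$.

For each $n>k$, choose a smooth $\phi_2$ on $\mathbb R^{n-k}$ with $\int\phi_2^2=1$, supported where $\sqrt n\le\|\xi\|^2\le2\sqrt n$. Then choose $\epsilon=\epsilon_n\in(0,1)$ so small that $n\epsilon\to0$ and $\epsilon\int\|\nabla\phi_2\|^2\to0$. Take $\Sigma=I_n$ and $A=\diag(I_k,\epsilon I_{n-k})$, so that $r>k$ and $r\to k$. Write $y=(z,\epsilon^{-1/2}\xi)$ and $\phi(y)=\phi_1(z)\phi_2(\xi)$.

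On the support of $\phi$, $\mu_1=\|z\|^2+\|\xi\|^2$ has exact order $\sqrt n$, and $\mu_2=\|z\|^2+\epsilon\|\xi\|^2=\|z\|^2+o(1)$. Therefore $u\to0$, $nu\to\infty$, and $t\to k$, all uniformly. It follows that eventually $0<v<1$, and $q^\star=-k^2/\|z\|^2+o(1)$ uniformly. With $U=\kappa q^\star$, the integral in \eqref{eq:info}, multiplied by $\epsilon^{(n-k)/2}$, converges to the left side of \eqref{eq:hardy}. For large $n$, Lemma~\ref{lem:info} excludes the guarantee.
\end{proof}

\section{An Algorithm That Dominates Both Endpoints}\label{sec:algorithm}

Theorem~\ref{thm:fraction} ensures a gain over ML, but it does not bound the risk by that of EB. A weight that falls as $u$ increases pays through the derivative term in \eqref{eq:key}. Near $v=1$, the oracle's advantage over EB is too small to cover that payment. We therefore start the weight slightly below one and let the gap grow only as fast as the resulting advantage permits. A small James--Stein term pays for the initial gap.

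Let $r>2$ and $\ell(x)=x-1-\log x$. Set
\[
  \lambda=\frac{r-2}{2},\qquad M=nr\chi,\qquad x_0=1+\sqrt{2/\lambda}.
\]
For $x\ge x_0$, define
\[
  h(x)=e^{-\lambda\ell(x)}\Bigl\{Me^{\lambda\ell(x_0)}
  +\frac\lambda2\int_{x_0}^xe^{\lambda\ell(\tau)}\,d\tau\Bigr\},
\]
and let
\[
  f(x)=\begin{cases}
  1-1/M, & 0<x\le x_0,\\
  \max\{1-1/h(x),\,1/x\}, & x>x_0 .
  \end{cases}
\]
We have $h(x_0)=M$ and $M\ge2\lambda+2\ge1+\sqrt{\lambda/2}=x_0/(x_0-1)$. Thus $1-1/M\ge1/x_0$, and $f$ is continuous at $x_0$. It is locally Lipschitz, with values in $(0,1)$. The estimator is computed in four steps.

\begin{enumerate}
\item Compute $\ml$ and $\eb$, and put $\widehat y=\Sigma\ml$.
\item Evaluate $x=1/v=nu/(r-2u)$ at $\widehat y$.
\item Set $w=f(x)$ and $p=\max\{0,\,2-n(1-w)\}$.
\item Output
\[
  \widetilde\theta=\mix(w)+\frac{p\,\widehat y}{\max\{N\|\widehat y\|^2,1\}} .
\]
\end{enumerate}

\begin{theorem}[Simultaneous dominance and oracle inequality]\label{thm:main}
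Let $r>2$, and let $s>0$ solve
\begin{equation}\label{eq:s}
  s-\log(1+s)=\frac{2\log(9nr\chi)}{r-2}.
\end{equation}
For some $c>0$ depending only on $A$, the estimator $\widetilde\theta$ guarantees
\begin{equation}\label{eq:main}
  \min\bigl\{(1-s^2)q^\star,\ \qeb-c\|y\|^{-2}\bigr\}.
\end{equation}
In particular, suppose that
\begin{equation}\label{eq:threshold}
  9nr\chi<(e/2)^{(r-2)/2}.
\end{equation}
Then, for every compact $F\subset\Theta$ and all sufficiently large $N$,
\[
  \mse(\widetilde\theta)<\min\{\mse(\ml),\mse(\eb)\}\quad\text{on }F .
\]
\end{theorem}

\begin{proof}
The correction of $\widetilde\theta$ is tempered. It converges in Lipschitz norm on compact sets to $g=wb+py/\|y\|^2$. By Lemma~\ref{lem:risk}, it suffices to bound $\cR g$ by \eqref{eq:main} almost everywhere.

\emph{Step 1: the radial term.}
Since $p$ is homogeneous of degree zero, $\dv(py/\|y\|^2)=(n-2)p/\|y\|^2$. Also $b^\top y=-n$. Hence
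\begin{align}
  \cR g&=\cR(wb)+\frac{p^2-2p\{2-n(1-w)\}}{\|y\|^2}\notag\\
  &=\cR(wb)-\frac{p^2}{\|y\|^2}.\label{eq:radial}
\end{align}

\emph{Step 2: reduction to one variable.}
Put $G=nt/\mu_1$. From $2\lambda\le t<r$ and $\|y\|^2/\chi\le\mu_1\le\|y\|^2$, we get
\begin{equation}\label{eq:G}
  2\lambda n\le G\|y\|^2\le M .
\end{equation}
We have $q(\omega)=G(x\omega^2-2\omega)$, so $\qeb=G(x-2)$. For $x\le1$, $q^\star=\qeb$. For $x\ge1$,
\begin{equation}\label{eq:ratio}
  q^\star=-G/x,\qquad \qeb=\{1-(x-1)^2\}q^\star .
\end{equation}

By \eqref{eq:du}, $\partial x=2xr(\nu-u)/t$. Since $r(\nu-u)\le r(1-u)\le t$, it follows that $0\le\partial x\le2x$. Moreover, $t>2\lambda$ unless $u=1$, and in that case $\partial x=0$. By compactness,
\[
  \vartheta:=\max_{\Sph}\frac{\lambda\,\partial x}{tx}<1 .
\]
On any branch with $f'\le0$, \eqref{eq:key} therefore gives
\begin{equation}\label{eq:scalar}
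  \cR(wb)\le G\Bigl\{xf^2-2f+\vartheta\,\frac{2x}{\lambda}|f'|\Bigr\}.
\end{equation}

\emph{Step 3: comparison with EB.}
Write $\delta=1-f$, so that
\begin{equation}\label{eq:gap}
  xf^2-2f=x-2-\{2(x-1)\delta-x\delta^2\}.
\end{equation}
There are three branches.

First let $x\le x_0$. Then $\delta=1/M$ and $f'=0$. The right side of \eqref{eq:gap} equals $x-2+2\delta-x\delta(2-\delta)$, which is at most $x-2+2/M$. Also $p=2-1/(r\chi)\ge3/2$. By \eqref{eq:radial} and \eqref{eq:G},
\[
  \cR g-\qeb\le\frac{2-p^2}{\|y\|^2}\le-\frac1{4\|y\|^2}.
\]

Next let $x>x_0$ and $\delta=1/h\le1-1/x$. The definition of $h$ gives $h'=-\lambda(1-1/x)h+\lambda/2$. Hence
\[
  \frac{2x}{\lambda}\delta'=2(x-1)\delta-x\delta^2\ge(x-1)\delta>0 .
\]
Thus $f'<0$, and \eqref{eq:gap} gives $xf^2-2f+2x|f'|/\lambda=x-2$.

Finally let $x>x_0$ and $f=1/x$. Since $(x-1)^2>2/\lambda$,
\begin{equation}\label{eq:tail}
  xf^2-2f+\frac{2x}{\lambda}|f'|=-\frac{1-2/\lambda}{x}\le x-2 .
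\end{equation}

On each of the last two branches, \eqref{eq:radial} and \eqref{eq:scalar} yield
\[
  \cR g\le\qeb-(1-\vartheta)\,G\,\frac{2x}{\lambda}|f'| .
\]
There $x$ lies in the bounded interval $(x_0,n/(r-2)]$, so $x|f'|$ is bounded away from zero. Together with \eqref{eq:G}, this proves $\cR g\le\qeb-c\|y\|^{-2}$ almost everywhere, for some $c>0$.

\emph{Step 4: the weight equals $1/x$ beyond $1+s$.}
Equation \eqref{eq:s} reads $\lambda\ell(1+s)=\log(9M)$. On the other hand, $\lambda\ell(x_0)\le\lambda(x_0-1)^2/2=1$. Hence $1+s>x_0$.

Let $x=1+d$ with $d\ge s$. The first term of $h(x)$ is at most $Me/(9M)<1/3$. By convexity, $\ell(\tau)\le(\tau-1)\ell(x)/d$ on $[1,x]$. Integrating this bound shows that the second term of $h(x)$ is at most $d/\{2\ell(x)\}$. By Cauchy--Schwarz,
\[
  \ell(x)=\int_0^d\frac{\tau\,d\tau}{1+\tau}
  \ge\frac{\bigl(\int_0^d\tau\,d\tau\bigr)^2}{\int_0^d\tau(1+\tau)\,d\tau}
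  =\frac{d^2}{2+4d/3}.
\]
Consequently,
\[
  h(x)\le\frac13+\frac1d+\frac23=\frac{x}{x-1}.
\]
This means $1-1/h(x)\le1/x$, so $f(x)=1/x$.

\emph{Step 5: comparison with the oracle.}
For $x\le1$, Step 3 gives $\cR g\le\qeb=q^\star\le(1-s^2)q^\star$. For $1\le x\le1+s$, Step 3 and \eqref{eq:ratio} give $\cR g\le\qeb\le(1-s^2)q^\star$. For $x>1+s$, Step 4 and \eqref{eq:tail} give
\[
  \cR g\le(1-2/\lambda)q^\star\le(1-s^2)q^\star,
\]
because $s^2>(x_0-1)^2=2/\lambda$. This proves \eqref{eq:main}.

Condition \eqref{eq:threshold} is equivalent to $s<1$. Since $t>0$, we have $q^\star<0$ on $\Theta$. Thus \eqref{eq:main} lies below $\min\{0,\qeb\}$ by a positive margin on $F$. By Lemma~\ref{lem:risk}, the function $\Delta_N$ of $\eb$ converges to $\qeb$ uniformly on $F$. The last claim follows.
\end{proof}

When the right side of \eqref{eq:s} is small, the lost fraction is $s^2\sim4\log(9nr\chi)/r$. Theorem~\ref{thm:fraction} loses only about $4/r$. The next result shows that the larger loss is forced by the requirement of never being worse than EB.

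\begin{theorem}[Optimality of the fraction and the threshold]\label{thm:sharp}
Fix $s_0>0$. For integers $k\ge3$, consider the problem with $n=k^2$, $\Sigma=I_n$, and
\[
  A=\diag(I_k,\chi^{-1}I_{n-k}),\qquad \chi=e^{k\ell(1+s_0)/2}.
\]
As $k\to\infty$, the solution $s$ of \eqref{eq:s} tends to $s_0$. For each $s_1\in[0,s_0)$ and all large $k$, no estimator guarantees
\[
  U=\min\{(1-s_1^2)q^\star,\ \qeb\}.
\]
In particular, if $e/2$ in \eqref{eq:threshold} is replaced by any larger constant, the condition no longer implies that some estimator guarantees $\min\{0,\qeb\}$.
\end{theorem}

\begin{proof}
We have $r=k+o(1)$ and $\log(9nr)=o(k)$. The right side of \eqref{eq:s} therefore tends to $\ell(1+s_0)$, and $s\to s_0$.

Suppose that $U$ is guaranteed. Take $\psi=\|y\|\mu_1^{-n/4}$, which has degree $1-n/2$. Then $2\nabla\log\psi=b+2y/\|y\|^2$. The calculation in \eqref{eq:radial}, with $w=1$ and $p=2$, gives $\cR(2\nabla\log\psi)=\qeb-4/\|y\|^2$. On $\Sph$, the function $\psi^2=\mu_1^{-n/2}$ is proportional to the density of the direction of $y\sim\mathcal N(0,A^{-1})$. For this Gaussian vector, \eqref{eq:sphere} becomes
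\begin{equation}\label{eq:budget}
  \E\bigl[\|y\|^2(\qeb-U)\bigr]\le4 .
\end{equation}
The integrand is nonnegative. We show that a single event already violates this bound.

Write $y=A^{-1/2}\xi$ with $\xi$ standard normal. Let $Z_1$ and $Z_2$ be the squared norms of the two blocks of $\xi$. They are independent chi-squared variables with $k$ and $n-k$ degrees of freedom, and
\begin{gather*}
  \mu_1=Z_1+Z_2,\qquad \mu_2=Z_1+Z_2/\chi,\\
  \|y\|^2=Z_1+\chi Z_2 .
\end{gather*}
Fix $s_2\in(s_1,s_0)$, and let $\mathcal E$ be the event
\[
  0\le Z_1-(1+s_2)k\le1,\qquad |Z_2/n-1|\le k^{-1/2}.
\]
The second condition has probability tending to one, by Chebyshev's inequality. Stirling's formula, applied to the density of $Z_1$, then gives
\[
  \Pr(\mathcal E)=\exp\{-k\ell(1+s_2)/2+o(k)\}.
\]
Uniformly on $\mathcal E$, we have $\mu_1\sim n$, $\mu_2\sim(1+s_2)k$, and $t\sim k$. Hence $x\to1+s_2$ and $G\sim k$. By \eqref{eq:ratio}, for large $k$,
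\[
  \qeb-U\ge G\,\frac{(x-1)^2-s_1^2}{x}\ge1
  \quad\text{and}\quad \|y\|^2\ge\chi
\]
on $\mathcal E$. The left side of \eqref{eq:budget} is thus at least
\[
  \chi\Pr(\mathcal E)=\exp\Bigl\{\frac k2[\ell(1+s_0)-\ell(1+s_2)]+o(k)\Bigr\}.
\]
This tends to infinity, so \eqref{eq:budget} fails for all large $k$.

For the last claim, let $\beta>e/2=e^{\ell(2)}$. Choose $s_0>1$ with $\ell(1+s_0)<\log\beta$. Then $9nr\chi<\beta^{(r-2)/2}$ for large $k$, while the choice $s_1=1$ shows that $\min\{0,\qeb\}$ cannot be guaranteed.
\end{proof}

\begin{remark}[Using the sample Gram matrix]
The estimators of Theorems~\ref{thm:fraction} and~\ref{thm:main} may be computed with $\widehat\Sigma$ in place of $\Sigma$. The differential inequalities in their proofs hold for every Gram matrix with $r>2$, hence for $\widehat\Sigma$ when $N$ is large. The bounds depend continuously on that matrix, and $c$ can be taken constant near $\Sigma$. The resulting weights are locally Lipschitz uniformly in $N$. The actual correction therefore differs from the limiting field built from $\widehat\Sigma$ by $o(1)$ in local Lipschitz norm, and \eqref{eq:risk} gives the same guarantees.
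\end{remark}

\section{Numerical Examples}

The values below come from the formulas above, with $\Sigma=I_n$. No simulation is involved.

\subsection{A plug-in mixture worse than both endpoints}

Let $n=3$, $K=\diag(10,10,1)$, and $\theta=(4,2,1)^\top$. Then
\[
  r=1.2,\quad \mu_1=3,\quad \mu_2=1.2,\quad u=0.4,\quad \nu=0.85 .
\]
The oracle weight is $1/3$, with $q^\star=-2/15$, and $\qeb=2/5$. Corollary~\ref{cor:plugin} gives $J=9/5$. The plug-in weight converges to the interior oracle weight, yet the XMSE of the mixture is $5/3$. This is more than four times the XMSE of EB.

\subsection{A long impulse response}

Let $n=500$ and $K=\diag(1,\gamma,\ldots,\gamma^{n-1})$ with $\gamma=0.996$. Then $r\approx216.3$ and $\chi\approx7.39$. EB is worse than ML near the last coordinate axis, where $u=1$, because $n+4>2r$. The plug-in mixture is worse than EB just inside the boundary $v=1$, away from eigenvectors: there $\qeb-q^\star$ tends to zero and $J$ does not. Equation \eqref{eq:s} gives $s<0.65$. So $\widetilde\theta$ beats both endpoints at every $\theta\ne0$ and secures more than $57\%$ of the oracle gain. If the comparison with EB is dropped, Theorem~\ref{thm:fraction} secures more than $98\%$.

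\section{Limitations and Future Work}

The results concern fixed order, Gaussian noise with known variance, and compact parameter sets that exclude the origin. In the lower bounds, $N\to\infty$ is taken separately for each problem. We give no explicit sample size beyond which the strict dominance in Theorem~\ref{thm:main} holds.

Condition \eqref{eq:threshold} requires $r>70$, so it does not cover the low orders simulated in \cite{chen2026}. At those orders Theorem~\ref{thm:fraction} still applies whenever $r>2$. Theorems~\ref{thm:fraction}(b) and~\ref{thm:sharp} are worst-case statements, and a particular kernel may allow more. Corollary~\ref{cor:criterion} decides each individual case, but through an eigenvalue problem on the sphere.

The explicit constants are proved for the EB scale with one kernel. Their analogues for SURE-type scales and for kernel dictionaries remain open.

\section{Conclusion}

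Learning the mixing weight changes the risk at the same order as the gain from mixing. For the plug-in rule this change has a closed form, and it can reverse the comparison with both ML and EB. The oracle bound is attainable pointwise, but in general not locally uniformly. For scaled EB, an explicit estimator recovers locally uniform dominance over both endpoints once the effective rank is large compared with $\log(nr\chi)$. Both its threshold and its share of the oracle gain are asymptotically optimal in the worst case.

\end{document}
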